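# A Short Proof of Stability and Tracking for Sampled-Data Feedback Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belgioioso et al. stated that a linearly convergent algorithm, in sampled-data feedback with an exponentially stable plant, is input-to-state stable under an explicit condition on the sampling period and the relaxation parameter. A scalar example shows that this statement is false as printed, because the condition contains one plant decay factor too many. We give a short proof of the corrected theorem, with the original assumptions, estimate and tracking gain. The proof follows a single weighted maximum of the errors through one update and one hold interval. A refinement of the update step gives the exact worst-case stability threshold.

## I. Introduction

Power grids, buildings and robot teams are often steered to an optimum or a game equilibrium by feeding plant measurements to an iterative algorithm. The algorithm treats each measurement as a steady-state value, while each of its steps moves the plant away from steady state. A stability analysis has to quantify this interaction.

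For sampled-data loops, such an analysis is given in [1]. It derives two coupled error recursions and tests the spectral radius of a $2\times2$ comparison matrix. It then passes to continuous time through [2]. The argument is adapted to perception-based control in [3]. Local results for algorithms that need not converge linearly are obtained by small-gain methods in [4].

Related interconnections are studied in [5], using gain matrices and composite norms. For disturbance-free discrete-time interconnections, [6, Th. 1] gives a bound of the same form as our condition (9).

This paper revisits the main result of [1] and makes three contributions.

1. We show that [1, Ths. 1 and 2] fail on part of the stated parameter range, so they cannot be proved as printed.
2. We prove their full conclusions on a range containing the one that the argument of [1] gives once it is repaired. The proof uses no comparison matrix, small-gain theorem or sampled-data transfer theorem.
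3. We determine the largest range that can be stated in terms of the relaxation parameter, the two contraction factors and the coupling constant.

Weighted maxima are a classical device in small-gain theory [7], and balancing jumps against flows is standard for impulsive systems [8]. The simplification here comes from measuring the error *just before* each update. The disturbance then drops out of the update step, and the input increment is bounded by the diameter of a ball.

*Notation:* $\|\cdot\|$ is the Euclidean norm. For $P\succ0$, $\|u\|_P=\sqrt{u^\top Pu}$ and $\kappa=\lambda_{\max}(P)/\lambda_{\min}(P)$. The projection onto a closed convex set $\mathcal U$ is $\mathrm{proj}_{\mathcal U}$, and its normal cone is $\mathcal N_{\mathcal U}$. A $\mathcal K$-function is continuous, strictly increasing and zero at zero. Left limits are written $v(t-)$. Lipschitz constants are taken positive.

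## II. Problem Setting

The plant has state $x$, input $u$, measured output $y$ and unmeasured disturbance $w$:
$$\dot x=f(x,u,w),\qquad y=g(x,w).\tag{1}$$
The assumptions in this section and the next are those of [1]. All constants are uniform in $u$ and $w$, as the condition in [1] also requires.

**Assumption 1.** The map $f$ is locally Lipschitz, and $g$ is $\ell_g$-Lipschitz in $x$. The input stays in a compact convex set $\mathcal U$. The disturbance stays in a compact set $\mathcal W$ and is locally absolutely continuous, with $\dot w$ essentially bounded.

**Assumption 2.** There are $C^1$ maps $x_{\rm ss}$ and $V$, constants $\alpha_1,\alpha_2,\mu>0$ and a $\mathcal K$-function $\sigma_c$ such that $f(x_{\rm ss}(u,w),u,w)=0$ and
$$\alpha_1\|x-x_{\rm ss}(u,w)\|^2\le V(x,u,w)\le\alpha_2\|x-x_{\rm ss}(u,w)\|^2.\tag{2}$$
Along (1) with constant $u\in\mathcal U$, we have $\dot V\le-\mu V+\sigma_c(\|\dot w\|)$.

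Let $\ell_x$ be a Lipschitz constant of $x_{\rm ss}$ in $u$, and set $h(u,w)=g(x_{\rm ss}(u,w),w)$. The desired operating point solves the generalized equation
$$0\in F(u,y)+\mathcal B(u),\qquad y=h(u,w),\tag{3}$$
where $F$ is $C^1$ and $\mathcal B$ is set-valued.

**Assumption 3.** For each $w\in\mathcal W$, (3) has a unique solution $(u^*(w),y^*(w))$ with $u^*(w)\in\mathcal U$. The map $u^*$ is $\ell_{u^*}$-Lipschitz.

## III. Control Strategy

The controller is built from an iteration map $T$ for (3).

**Assumption 4.** There are $P\succ0$, $c_T\in(0,1)$ and $\ell_T$ such that, for all $u\in\mathcal U$, $w\in\mathcal W$ and all $y,y'$,
$$\|T(u,h(u,w))-u^*(w)\|_P\le c_T\|u-u^*(w)\|_P,\tag{4}$$
$$\|T(u,y)-T(u,y')\|\le\ell_T\|y-y'\|.\tag{5}$$

Fix a sampling period $\tau>0$ and a relaxation parameter $\varepsilon\in(0,1]$, and let $t^k=k\tau$. Starting from $(x(0),u^0)$, the loop is closed by holding $u(t)=u^k$ on $[t^k,t^{k+1})$, where
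$$u^k=(1-\varepsilon)u^{k-1}+\varepsilon T(u^{k-1},y(t^k)),\qquad k\ge1.\tag{6}$$

## IV. Stability and Tracking Analysis

Define the errors
$$\delta x(t)=x(t)-x_{\rm ss}(u(t),w(t)),\qquad \delta u(t)=u(t)-u^*(w(t)),\qquad\delta=(\delta x,\delta u).$$
Let $z(t)=\operatorname{ess\,sup}_{[0,t]}\|\dot w\|$ and $\sigma=\sqrt{\sigma_c}$, and put
$$c_W=\sqrt{\frac{\alpha_2}{\alpha_1}}\,e^{-\mu\tau/2},\qquad L=\sqrt\kappa\,\ell_g\ell_x\ell_T,\qquad d(\zeta)=\left\|\begin{bmatrix}\ell_{u^*}\tau\zeta\\ \sqrt\tau\,\sigma(\zeta)/c_W\end{bmatrix}\right\|.$$

We seek constants $\eta_1,\eta_2>0$ and $c_M\in(0,1)$, independent of $w$ and of the initial condition, such that for all $t\ge0$
$$\|\delta(t)\|\le\eta_1c_M^{\,t/\tau}\|\delta(0)\|+\gamma(z(t)),\qquad\gamma:=\eta_2\frac{c_M}{1-c_M}\,d.\tag{7}$$
At $t=t^k$, this is the conclusion of [1, Th. 1]. For general $t$, it is the input-to-state stability (ISS) asserted in [1, Th. 2].

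Written in terms of $c_W$, the hypothesis in [1] is
$$c_W<1,\qquad\varepsilon\le\bar\varepsilon:=\frac{1-c_W}{c_W^2\,\ell_g\ell_x\ell_T\left(1+\kappa\frac{1+c_T}{1-c_T}\right)}.\tag{8}$$
Section V-A shows that (8) does not imply (7). The proof of [1, Lem. 1] applies the plant's decay estimate on $[t^k,t^{k+1}]$ with input $u^{k+1}$, although the input there is $u^k$. The input increment thereby acquires a spurious factor $e^{-\mu\tau/2}$. Without that factor, the matrix test of [1] gives $\varepsilon<e^{-\mu\tau/2}\bar\varepsilon$, which in turn implies $\varepsilon<c_W\bar\varepsilon$.

The corrected theorem is as follows.

**Theorem 1.** Let Assumptions 1–4 hold. Then (7) holds whenever
$$c_W\left(1+\frac{2\varepsilon L}{1-c_T}\right)<1.\tag{9}$$
In particular, it holds if $c_W<1$ and $\varepsilon<c_W\bar\varepsilon$.

*Proof.* See Appendix A. ∎

The tracking bound of [1, Cor. 1] follows, also between sampling instants.

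**Corollary 1.** Let Assumptions 1–4 and (7) hold, and set $z^k=\operatorname{ess\,sup}_{[t^k,t^{k+1}]}\|\dot w\|$. Then
$$\limsup_{t\to\infty}\|y(t)-y^*(w(t))\|\le\ell_g(1+\ell_x)\,\gamma\Big(\limsup_{k\to\infty}z^k\Big).$$

*Proof.* See Appendix B. ∎

It remains to see how much more of the range (8) can be recovered. The next result is not needed for Theorem 1. For $c_W<1$, let
$$G=\frac{c_WL}{1-c_W},\qquad G^\star=\begin{cases}\dfrac{\sqrt{(1-\varepsilon)(1-c_T^2)}}{\varepsilon},&\varepsilon\le\dfrac{2c_T}{1+c_T},\\[2ex]\dfrac{2-\varepsilon}{2\varepsilon}-\dfrac{c_T}{2},&\text{otherwise.}\end{cases}\tag{10}$$

**Theorem 2.** Let $\varepsilon\in(0,1]$, $c_T,c_W\in(0,1)$ and $L>0$.

(i) If $G<G^\star$, then every loop satisfying Assumptions 1–4 with these constants satisfies (7).

(ii) If $G\ge G^\star$, then some loop satisfying Assumptions 1–4 with these constants violates (7).

*Proof.* See Appendix C for (i) and Section V-B for (ii). ∎

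**Remark 1.** Condition (9) reads $G<(1-c_T)/(2\varepsilon)$, so Theorem 1 is already exact for $\varepsilon=1$. Every point of (8) is either covered by Theorem 2(i) or has a counterexample with the same $(\varepsilon,c_T,c_W,L)$. Exactness refers to these four numbers. The counterexamples have $P=I$ and $\alpha_1=\alpha_2$, and we make no claim about conditions that use further data.

## V. Examples

In both examples $\mathcal W=\{0\}$, so (7) would force $\delta(t)\to0$. Both have
$$y=x,\qquad x_{\rm ss}=u,\qquad V=\|x-u\|^2,\qquad \mu=2,\qquad \alpha_1=\alpha_2=\ell_g=\ell_x=1,\qquad P=I.$$
Both use $\mathcal B=\mathcal N_{\mathcal U}$ and $T(u,y)=\mathrm{proj}_{\mathcal U}(u-F(u,y))$. In each case $u\mapsto F(u,u)$ is linear and strongly monotone, so $u^*=0$ is the unique solution of (3).

### A. A Scalar Counterexample to Condition (8)

Take $\dot x=u-x$, $\mathcal U=[-1,1]$ and $F(u,y)=\frac52u-y$, so that
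$$T(u,y)=\mathrm{proj}_{\mathcal U}\big(y-\tfrac32u\big).$$
Since $T(u,u)=-u/2$, Assumption 4 holds with $c_T=\frac12$ and $\ell_T=1$. For $\tau=\log3$ we get $c_W=\frac13$ and $\bar\varepsilon=\frac32$. Hence $\varepsilon=1$ satisfies (8).

Start from $u^0=a$ and $x(0)=-a/2$, with any $a\in(0,1]$. Then
$$x(\tau)=a+\tfrac13\big(-\tfrac32a\big)=\tfrac a2,\qquad u^1=\tfrac a2-\tfrac32a=-a.$$
The state and the input change sign every period, and $|\delta u(t)|=a$ for all $t$. Thus the loop is not even locally asymptotically stable. On this trajectory, [1, Lem. 1] would assert $\frac32a\le\frac76a$.

### B. A Rotating Orbit for $G\ge G^\star$

Planar rotations are familiar extremal examples for relaxed iterations; see, e.g., [9]. Identify $\mathbb R^2$ with $\mathbb C$ and put $\nu=(1-\varepsilon)/\varepsilon^2$. Let $s=c_T^{-1}\sqrt{(1-c_T^2)/\nu}$ in the first case of (10), and $s=2$ in the second. In both cases,
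$$0<s\le2,\qquad\sqrt{1+\nu s^2}=c_T+G^\star s.$$

Choose $\varphi$ with $|e^{i\varphi}-1|=s$, and set
$$\xi=1+\frac{e^{i\varphi}-1}{\varepsilon},\qquad\chi=-\frac{c_W(e^{i\varphi}-1)}{1-c_W}.$$
Since $2\operatorname{Re}(e^{i\varphi}-1)=-s^2$, we have
$$1\le|\xi|=\sqrt{1+\nu s^2}\le c_T+Gs=c_T+L|\chi|.$$
So $\xi=a+b\chi$ for some $a,b\in\mathbb C$ with $|a|\le c_T$ and $|b|\le L$.

Let $\tau=-\log c_W$, let $\mathcal U$ be the closed disc of radius $|\xi|$ about $0$, and take
$$\dot x=(-1+i\varphi/\tau)(x-u),\qquad F(u,y)=(1-a)u-b(y-u).$$
Then $T(u,y)=\mathrm{proj}_{\mathcal U}(au+b(y-u))$, and Assumptions 1–4 hold with $\ell_T=L$.

We claim that $u^k=e^{ik\varphi}$, $x(t^k)=(1+\chi)e^{i(k-1)\varphi}$ is a trajectory. At these values,
$$x(t^k)-u^k=(\chi/c_W)\,e^{i(k-1)\varphi}.$$
One hold interval multiplies this difference by $c_We^{i\varphi}$, so $x(t^{k+1})=(1+\chi)u^k$. The map $T$ then returns $\xi u^k$, and (6) gives $u^{k+1}=e^{i\varphi}u^k$. This proves the claim. Since $|\delta u|\equiv1$, Theorem 2(ii) follows.

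## VI. Conclusion

The stability and tracking estimates of [1] hold once one decay factor is removed from the parameter condition. Their proof requires one estimate for the update and one for the hold interval. Replacing the maximum by a quadratic form gives the exact worst-case threshold.

## Appendix

### A. Proof of Theorem 1

Replace $u$ by $P^{1/2}u$. This turns $P$ into $I$ and $\ell_g\ell_x\ell_T$ into $L$, and it affects (7) only through $\eta_1,\eta_2$. So assume $P=I$, and write $\ell=\ell_g\ell_T$, so that $L=\ell\ell_x$.

By (9), we can choose $\theta\in(c_T,1)$ such that, with $\beta=\ell/(\theta-c_T)$,
$$\rho:=\max\{1-\varepsilon+\varepsilon\theta,\ c_W(1+2\varepsilon\beta\ell_x)\}<1.$$
Measure the error before and after the $k$th update by
$$E_k^-=\max\{\|\delta u(t^k-)\|,\ \beta\|\delta x(t^k-)\|\},\qquad E_k^+=\max\{\|\delta u(t^k)\|,\ c_W\beta\|\delta x(t^k)\|\}.$$

*Update.* Fix $k\ge1$, and write $u^*=u^*(w(t^k))$ and $T^k=T(u^{k-1},y(t^k))$. By (4), (5) and the Lipschitz property of $g$,
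$$\|T^k-u^*\|\le c_T\|\delta u(t^k-)\|+\ell\|\delta x(t^k-)\|\le\theta E_k^-.\tag{11}$$
Thus $u^{k-1}$ and $T^k$ lie within $E_k^-$ and $\theta E_k^-$ of $u^*$, respectively. By (6),
$$\|\delta u(t^k)\|\le(1-\varepsilon+\varepsilon\theta)E_k^-,\qquad\|u^k-u^{k-1}\|\le2\varepsilon E_k^-.$$
Since $x$ and $w$ do not jump,
$$\|\delta x(t^k)\|\le\|\delta x(t^k-)\|+\ell_x\|u^k-u^{k-1}\|\le(\beta^{-1}+2\varepsilon\ell_x)E_k^-.\tag{12}$$
Hence $E_k^+\le\rho E_k^-$.

*Hold.* For $t\in[t^k,t^{k+1})$, Assumption 2 gives $V(t)\le e^{-\mu(t-t^k)}V(t^k)+\tau\sigma_c(z(t))$, which also excludes finite escape. By (2) and Assumption 3,
$$\begin{aligned}\|\delta x(t)\|&\le\sqrt{\alpha_2/\alpha_1}\,e^{-\mu(t-t^k)/2}\|\delta x(t^k)\|+\sqrt{\tau/\alpha_1}\,\sigma(z(t)),\\ \|\delta u(t)\|&\le\|\delta u(t^k)\|+\ell_{u^*}\tau z(t).\end{aligned}\tag{13}$$
Letting $t\uparrow t^{k+1}$ gives $E_{k+1}^-\le E_k^++C\,d(z(t^{k+1}))$, where $C=\max\{1,\beta c_W/\sqrt{\alpha_1}\}$.

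*Iteration.* The two steps give $E_{k+1}^+\le\rho\big(E_k^++C\,d(z(t^{k+1}))\big)$. Since $d\circ z$ is nondecreasing,
$$E_k^+\le\rho^kE_0^++C\frac{\rho}{1-\rho}\,d(z(t^k)).$$
The quantity $E_k^+$ is a fixed norm of $\delta(t^k)$. On $[t^k,t^{k+1})$, (13) bounds $\|\delta(t)\|$ by a constant times $E_k^++d(z(t))$, and $\rho^k\le\rho^{t/\tau-1}$. This proves (7) with $c_M=\rho$.

Finally, $\varepsilon<c_W\bar\varepsilon$ implies (9), because
$$(1-c_T)+\kappa(1+c_T)\ge1+\kappa\ge2\sqrt\kappa.\qquad∎$$

### B. Proof of Corollary 1

We have
$$\|y-y^*(w)\|\le\ell_g(\|\delta x\|+\ell_x\|\delta u\|)\le\ell_g(1+\ell_x)\|\delta\|.$$
Applying (7) to the trajectory restarted at $t^j$ gives $\limsup_{t\to\infty}\|\delta(t)\|\le\gamma(\sup_{k\ge j}z^k)$. Let $j\to\infty$ and use the continuity of $\gamma$. ∎

### C. Proof of Theorem 2(i)

Normalize $P=I$ as in Appendix A, and let $\nu=(1-\varepsilon)/\varepsilon^2$. The function
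$$\lambda\mapsto(1-\lambda)\Big(\nu+\tfrac14\big(1-c_T^2/\lambda\big)\Big)$$
equals $(G^\star)^2$ at $\lambda=\max\{c_T^2,\ c_T\varepsilon/(2-\varepsilon)\}$. By continuity, it exceeds $G^2$ at some $\lambda\in(c_T^2,1)$. Put $A=1-c_T^2/\lambda\in(0,1)$. We can then choose $A'\in(0,A)$ and $K>1/(1-\lambda)$ such that
$$KG^2\le\nu+A'/4.$$
Set $K'=K-1/(1-\lambda)>0$.

At the $k$th update, write
$$p=\|\delta u(t^k-)\|,\quad n=\ell\|\delta x(t^k-)\|,\quad q=\|\delta u(t^k)\|,\quad m=c_W\ell\|\delta x(t^k)\|,$$
and let $r=\|T^k-u^*\|$ and $D=\|u^k-u^{k-1}\|\le p+q$. The first inequalities in (11) and (12) say that $r\le c_Tp+n$ and $m\le c_Wn+(1-c_W)GD$. By convexity of the square,
$$r^2\le(1-A)p^2+\frac{n^2}{1-\lambda},\qquad\frac{m^2-n^2}{1-c_W}\le G^2D^2-n^2.$$
The standard identity $\|(1-\varepsilon)v+\varepsilon v'\|^2=(1-\varepsilon)\|v\|^2+\varepsilon\|v'\|^2-\varepsilon(1-\varepsilon)\|v-v'\|^2$, applied to (6), gives
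$$\frac{q^2-p^2}{\varepsilon}=r^2-p^2-\nu D^2.$$
Combining these relations and using $D^2\le2(p^2+q^2)$,
$$\frac{q^2-p^2}{\varepsilon}+K\,\frac{m^2-n^2}{1-c_W}\le-Ap^2-K'n^2+\frac{A'}2(p^2+q^2).$$
Therefore the positive definite form $Q(p,n)=\big(\frac1\varepsilon-\frac{A'}2\big)p^2+\frac{K}{1-c_W}n^2$ satisfies
$$Q(q,m)\le Q(p,n)-(A-A')p^2-K'n^2\le\rho^2Q(p,n)$$
for some fixed $\rho\in(0,1)$.

Redefine $E_k^-=\sqrt{Q(p,n)}$ and $E_k^+=\sqrt{Q(q,m)}$, so that $E_k^+\le\rho E_k^-$. The function $\sqrt Q$ is a norm that is increasing in each nonnegative argument. The hold and iteration steps of Appendix A therefore apply with a different constant $C$, and (7) follows. ∎
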